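# The complexity of regularized $K$-means with hard-thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard-thresholding (HT) $K$-means selects variables by penalizing the number of nonzero columns in the matrix of cluster centers. It is computed by local search, without a global guarantee. We determine how long it takes to solve this problem approximately on arbitrary data. A $(1+\varepsilon)$-approximate solution can be found in time $2^{\tilde O(K/\varepsilon^{3/2})}\mathrm{poly}(np)$. Under the Gap Exponential Time Hypothesis this exponent is optimal up to logarithmic factors, jointly in $K$ and $\varepsilon$. The lasso, ridge and group-lasso penalties only need the exponent $K/\varepsilon$. We also construct a single list of partitions that contains a near-optimal $K$-means clustering for every subset of the variables. Each partition uses $O(\min\{(K/\varepsilon)^{3/2},K/\varepsilon^2\})$ variables, and this number is unconditionally optimal. For fixed $K$ and $\varepsilon$, the list yields the whole regularization path, up to a shift of $\varepsilon$ in the tuning parameter, in polynomial time.

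## 1 Introduction

Given $n$ observations on $p$ variables, $K$-means looks for $K$ centers with the smallest within-cluster sum of squares (WCSS). The problem is NP-hard, but the cost of solving it approximately is well understood. A solution within a factor $1+\varepsilon$ of the optimum can be found in time $2^{\tilde O(K/\varepsilon)}\mathrm{poly}(np)$ (Feldman et al., 2007). This is nearly optimal under variants of the Exponential Time Hypothesis (Cohen-Addad et al., 2026; Karthik and Minzer, 2026). Throughout, $\tilde O$ hides powers of $\log(K/\varepsilon)$.

Much less is known when the variables have to be selected as well. Raymaekers and Zamar (2020) motivate this task by clustering the Iris data on each of the 15 nonempty subsets of its variables, and find that the full set is not the best one. As such a search is impossible for large $p$, they penalize the cluster centers instead. Among four penalties they recommend hard-thresholding, which they optimize by Lloyd's algorithm from starting values built on small sets of variables. The methods of Witten and Tibshirani (2010), Sun et al. (2012), Arias-Castro and Pu (2017) and Zhang et al. (2020) also rely on local search. None of these algorithms is guaranteed to come close to the global optimum.

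The closest theoretical work treats feature selection as dimension reduction (Boutsidis et al., 2009). Cohen et al. (2015) show that $O(K/\varepsilon^2)$ reweighted variables suffice to approximate $K$-means on a *given* set of variables. Combined with exhaustive search, such sampling bounds lead to algorithms for HT $K$-means with exponent $K/\varepsilon^2$. Related selection problems have been studied for principal components with outliers (Dahiya et al., 2021) and for categorical data (Bandyapadhyay et al., 2021).

We show that the true exponent is neither $K/\varepsilon$ nor $K/\varepsilon^2$, but $K/\varepsilon^{3/2}$. The reason is that near-optimal $K$-means solutions automatically satisfy a margin condition. The same fact determines how many variables a near-optimal clustering needs. No assumption is made on the distribution of the data.

Section 2 defines the problem and presents the algorithm. Section 3 compares the penalties and gives the matching lower bound. Section 4 treats variable selection along the regularization path. All proofs are in the Supplementary material at the end.

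## 2 Methodology

### 2.1 Regularized $K$-means clustering

Let $K\ge2$, and let every variable have mean 0 and mean square 1. For a $K\times p$ matrix of centers $\mu$, put

$$\mathrm{obj}_\lambda(\mu)=\frac1n\sum_{i=1}^n\min_k\|x_i-\mu_{k,\cdot}\|^2+\lambda\mathcal P(\mu),$$

and let $\mathrm{opt}(\lambda)$ be its minimum. The HT penalty $\mathcal P_0$ counts the nonzero columns of $\mu$. The lasso, ridge and group-lasso penalties $\mathcal P_1,\mathcal P_2,\mathcal P_3$ sum $\|\mu_{\cdot,j}\|_1$, $\|\mu_{\cdot,j}\|_2^2$ and $\|\mu_{\cdot,j}\|_2$ over $j$.

A partition $C$ has at most $K$ clusters, with proportions $\pi_k$ and means $\mu^*_{k,\cdot}$. It explains the fraction $R_j^2(C)=\sum_k\pi_k(\mu^*_{k,j})^2$ of variable $j$. Hard-thresholding keeps the variable when $R_j^2(C)>\lambda$, so for $\mathcal P_0$ we have

$$\mathrm{opt}(\lambda)=p-\max_C G_\lambda(C),\qquad G_\lambda(C)=\sum_{j=1}^p\big(R_j^2(C)-\lambda\big)_+ .$$

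For $0<\lambda<1$ this gives $\lambda p\le\mathrm{opt}(\lambda)\le p$. Hence, for fixed $\lambda$, an additive error of order $\varepsilon p$ is the same as a relative error of order $\varepsilon$.

We use two elementary facts repeatedly.

* With the inner product $\langle f,g\rangle=\frac1n\sum_if_ig_i$, we have $R_j^2(C)=\|P_Cx_{\cdot,j}\|^2$. Here $P_C$ averages within clusters and is an orthogonal projection of rank at most $K$. So $\sum_y\|P_Cy\|^2\le K$ for any orthonormal family of vectors $y$ (Bessel's inequality).
* Splitting identical observations, or assigning them fractionally, never improves the optimum. Indeed, for fixed centers a nearest-center assignment is best.

We take $0<\varepsilon\le1/2$ and suppress the polynomial dependence of running times on the bit length of the input.

### 2.2 Computation

The algorithm tries all possibilities for each guess below and keeps the best solution.

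1. Subsample $\mathrm{poly}(K/\varepsilon)$ variables and observations.
2. Guess approximate cluster sizes and centers. With these centers fixed, the gain of each variable is linear in the cluster assignment.
3. Given estimates of these gains at accuracy $L$, find a fractional assignment that agrees with them by linear programming.
4. Guess $\tilde O(K/L^{3/2})$ observations on which this assignment differs from the optimal one. Use them to update the estimates, halve $L$, and return to step 3 until $L\le2\varepsilon$.

**Theorem 1.** *For the penalty $\mathcal P_0$ and any $\lambda\ge 0$, a randomized algorithm finds, with probability at least $0.99$, centers with $\mathrm{obj}_\lambda(\hat\mu)\le\mathrm{opt}(\lambda)+\varepsilon p$. Its running time is $2^{\tilde O(K/\varepsilon^{3/2})}\mathrm{poly}(np)$.*

Exhaustive sampling followed by linear programming goes back to Arora et al. (1999). A plain sample of size $t$ has an error of order $\sqrt{K/t}$, which leads to the exponent $K/\varepsilon^2$. Step 4 only samples observations on which two near-optimal assignments disagree. If they disagreed too much, then moving these observations and recomputing the centers would beat the optimum. For variables near the threshold, this reduces the sampling variance by a factor of about $\sqrt L$. Solving $(K\sqrt L/t)^{1/2}=L$ gives $t=K/L^{3/2}$.

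## 3 Comparison of penalty types

Convex penalties cost no more than classical $K$-means.

**Proposition 1.** *For $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$, a $(1+\varepsilon)$-approximate solution can be found with probability at least $0.99$ in time $2^{\tilde O(K/\varepsilon)}\mathrm{poly}(np)$.*

Hard-thresholding is strictly harder under the Gap Exponential Time Hypothesis (Gap-ETH) of Dinur (2016) and Manurangsi and Raghavendra (2017). We use its randomized form for formulas with bounded occurrences, to which the usual form reduces by the construction of Papadimitriou and Yannakakis (1991).

**Gap-ETH.** *There are constants $\gamma,\delta,d>0$ with the following property. Consider 3-CNF formulas with $M$ variables, each occurring in at most $d$ clauses. No randomized algorithm running in time $O(2^{\gamma M})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.*

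**Theorem 2.** *Assume Gap-ETH and fix $\lambda\in(0,1)$. There are $c,\varepsilon_0>0$ such that no algorithm finds a $(1+\varepsilon)$-approximate solution for $\mathcal P_0$ in time $2^{cK/\varepsilon^{3/2}}\mathrm{poly}(np)$. This remains true if either $K\ge2$ or $\varepsilon\le\varepsilon_0$ is held fixed.*

## 4 Variable selection and the regularization path

When only $s\ll p$ variables are active, an error of $\varepsilon p$ is too coarse and we want an error of $\varepsilon s$. For weights $w_j\ge0$, put $B_w(C)=\sum_jw_jR_j^2(C)$. We call $C$ *$\varepsilon$-optimal for $w$* if

$$B_w(C)\ge\max_{C'}B_w(C')-\varepsilon\sum_jw_j .$$

A subset of the variables is identified with its indicator vector. We start with the margin condition.

**Proposition 2.** *Let $x_1,\dots,x_n$ have mean squared norm at most 1 and optimal WCSS $W^*$. Take any centers $c_1,\dots,c_K$ and a nearest-center assignment $C$. If another assignment $C'$ satisfies $\frac1n\sum_i\|x_i-c_{C'(i)}\|^2\le W^*+\delta$ with $\delta\le1$, then*

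$$\frac1n\sum_i\|c_{C(i)}-c_{C'(i)}\|^2\le48\sqrt{K\delta}.$$

This quantifies the fact that optimal Voronoi boundaries carry no mass (Graf and Luschgy, 2000). The recentering argument behind it is that of Hartigan's method (Telgarsky and Vattani, 2010). Margin conditions are usually imposed as assumptions (Levrard, 2015), whereas this one holds for every data set. Now define

$$\tau=\min\{(K/\varepsilon)^{3/2},\ K/\varepsilon^2\}.$$

**Theorem 3.** *In time $(p/\varepsilon)^{O(\tau)}n^{O(K/\varepsilon)}$ one can deterministically compute a list of partitions that contains an $\varepsilon$-optimal partition for every $w\geq0$. Each partition in the list assigns observations by maximizing one of $K$ affine functions of the same $O(\tau)$ variables.*

For fixed $K$ and $\varepsilon$, polynomially many sparse starting values thus cover all $2^p$ subsets of variables. Applying the hard-thresholding update to each of them gives the whole path.

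**Corollary 1.** *Within the same time one can compute, for all $\lambda\ge0$ at once, centers $\hat\mu_\lambda$ such that, for the penalty $\mathcal P_0$,*

$$\mathrm{obj}_\lambda(\hat\mu_\lambda)\le\min_\mu\{\mathrm{obj}_\lambda(\mu)+\varepsilon\mathcal P_0(\mu)\}=\mathrm{opt}(\lambda+\varepsilon).$$

**Remark 1 (Other methods).** The list also gives an additive error $\varepsilon s$ for the best clustering on exactly $s$ variables. The same holds for the criterion of Witten and Tibshirani (2010), which maximizes $B_w(C)$ subject to $\|w\|_2\le1$ and $\|w\|_1\le s$.

Both branches of $\tau$ are optimal, without any complexity assumption.

**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $K\ge2$ and $\varepsilon\le\varepsilon_0$, there are standardized data sets with arbitrarily large $p$ on which the following holds.*

1. *For some subset of the variables, no partition that is a function of fewer than $c\tau$ variables is $\varepsilon$-optimal.*
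2. *A list with an $\varepsilon$-optimal partition for every subset has at least $(np)^{c\tau}$ members.*

For $K\ge1/\varepsilon$, this shows that the $K/\varepsilon^2$ variables of Cohen et al. (2015) are necessary, even if only one near-optimal partition is wanted. For two clusters, algorithms that avoid lists cannot do better either.

**Theorem 5.** *Assume Gap-ETH, let $K=2$ and fix $\lambda\in(0,1)$. There are $c,\varepsilon_0>0$ such that, for each fixed $\varepsilon\le\varepsilon_0$, no algorithm running in time $O\big((np)^{c/\varepsilon^{3/2}}\big)$ finds centers with $\mathrm{obj}_\lambda(\hat\mu)\le\mathrm{opt}(\lambda+\varepsilon)$ for the penalty $\mathcal P_0$.*

**Remark 2 (Scope).** The algorithms establish the complexity of the problem and are too slow to replace Lloyd's algorithm in practice. For the stronger guarantee of Corollary 1, the best joint dependence on $K$ and $\varepsilon$ among all algorithms remains open.

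## Supplementary material

We write $E$ for the (possibly weighted) average over observations, $\mathrm{avg}$ for the average over variables, and $\mathbb E$ for expectation over auxiliary randomness. Other notation is local to each section.

We will use the following observation of Inaba et al. (1994). The mean of $m$ points drawn with replacement from a cluster has expected squared distance to the cluster mean equal to $1/m$ times the cluster's variance.

### A Proof of Theorem 1

It suffices to reach an error $O(\varepsilon)p$ with probability $1/2$ for small $\varepsilon$. We can then rescale $\varepsilon$ and repeat.

#### A.1 Subsampling

Draw $p'=\lceil K/\varepsilon^2\rceil$ variables with replacement. We have $R_j^2(C)=\mathrm{tr}(P_Cv_jv_j^\top)$ for a unit vector $v_j$, and $\|P_C\|_F\le\sqrt K$. By symmetrization and contraction, the expected supremum over $C$ of the error in $G_\lambda(C)/p$ is at most $4\sqrt{K/p'}\le4\varepsilon$. So we may assume $p=\lceil K/\varepsilon^2\rceil$.

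Next draw $n'$ observations with probabilities $q_i=(1+\|x_i\|^2/p)/(2n)$ and give them weights $1/(nn'q_i)$. Bachem et al. (2018) prove the following for $n'$ of order $pK\log K/\varepsilon^2$. With any prescribed constant probability, the weighted cost of every set of $K$ centers differs from its true cost by at most $\frac\varepsilon2(\text{true cost}+p)$. The penalty does not depend on the data, so it suffices to solve the weighted problem.

Since $x_{ij}^2/(nq_i)\le2p$, Hoeffding's inequality also gives $Ex_j^2\le2$ for all $j$, for a suitable $n'=\mathrm{poly}(K/\varepsilon)$. After rescaling the data and $\lambda$, we assume $Ex_j^2\le1$. We keep $n$ for the original sample size, so that $|x_{ij}|\le\sqrt n$.

#### A.2 A lemma on graphs

**Lemma 1.** *Consider a simple graph on $\{1,\dots,K\}$ with edge weights $W_e>0$ and vertex masses $\bar\pi_k\ge\sum_{e\ni k}W_e$. For $c\in\mathbb R^K$ and $e=\{k,k'\}$, put*

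$$\Delta_e=|c_k-c_{k'}|,\qquad D_k=\sum_{e\ni k}W_e\Delta_e^2,\qquad u=\varepsilon+\max_kD_k .$$

*There are numbers $\omega_e\ge1/(K^2W_e)$ with $\sum_eW_e\omega_e=\tilde O(K)$ such that $\Delta_e^2\le\omega_eu$ for all $e$ and all $c$ with $\sum_k\bar\pi_kc_k^2\le4$.*

The proof uses expander decomposition (Kannan et al., 2004), in the way Bodwin et al. (2024) use it against edge failures.

*Proof.* First take an unweighted graph with $N\le K$ vertices and $M$ edges, and let $U=\max_k\sum_{e\ni k}\Delta_e^2$. Put $d=M/(4N)$ and $\phi=1/(8\log_2 2M)$. The volume of a vertex set is the sum of its degrees. Repeat the following operations as long as possible:

* delete a vertex of degree below $d$;
* split a component along a cut with fewer than $\phi$ times as many edges as the volume of its smaller side.

The first operation removes at most $M/4$ edges in total. Charge the second to the edge endpoints on the smaller side. Each endpoint is charged at most $\log_22M$ times, so this also removes at most $M/4$ edges.

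Call an edge *long* if $\Delta_e^2>2U/(\phi d)$. Each vertex meets fewer than $\phi d/2$ long edges. In a remaining component, a ball grown along the other edges therefore gains a factor $1+\phi/2$ in volume per step, until it exceeds half the volume. So any two vertices of the component are joined by $O(\phi^{-1}\log K)$ edges that are not long. Hence every remaining edge has $\Delta_e^2=O(\log^5K)\,UN/M$.

Apply this repeatedly to the removed edges, which takes $O(\log K)$ rounds. We obtain numbers $b_e$, not depending on $c$, with $\Delta_e^2\le b_eU$ and $\sum_eb_e=O(N\log^6K)$.

In the weighted graph, treat each dyadic class $W<W_e\le2W$ separately. Call $k$ *active* if $W<\bar\pi_k\le WK^2/\varepsilon$. Each vertex is active in $O(\log(K/\varepsilon))$ classes. An inactive endpoint has $Wc_k^2\le4\varepsilon/K^2$. There are three kinds of edges.

* Between active vertices, take $\omega_e=b_e/W$, with $b_e$ from the unweighted case.
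* Between inactive vertices, $W_e\Delta_e^2\le32\varepsilon/K^2$. Take $W_e\omega_e=32/K^2$.
* If an active vertex $k$ has $m$ inactive neighbors in the class, then $mWc_k^2\le2D_k+8\varepsilon$. Take $W_e\omega_e=O(1/m)$ on these $m$ edges.

Summing gives $\tilde O(K)$. Finally, add $1/(K^2W_e)$ to each $\omega_e$. ∎

#### A.3 Linearization

For a fractional assignment $Z=(Z_{ik})$, put

$$\pi_k(Z)=EZ_k,\qquad R_j^2(Z)=\sum_k\frac{(EZ_kx_j)^2}{\pi_k(Z)},\qquad G(Z)=\mathrm{avg}\,(R_j^2(Z)-\lambda)_+ .$$

Let $C$ be a partition attaining $G^*=\max G$. We may assume that its clusters are nonempty, by trying every smaller $K$ as well.

Guess powers of two $\hat\pi_k\in[\pi_k(C),2\pi_k(C))$. Guess centers $c_k$, each a mean of $\lceil1/\varepsilon\rceil$ observations, with $\mathrm{avg}\sum_k\hat\pi_k(c_{kj}-\mu^*_{kj})^2\le2\varepsilon$. Project each column of $c$ onto the ball $\sum_k\hat\pi_kc_{kj}^2\le2$. This ball contains $\mu^*_{\cdot,j}$, so the error does not grow. Define

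$$\ell_j(Z)=E\sum_kZ_k(2x_jc_{kj}-c_{kj}^2),\qquad \psi_{kj}(Z)=EZ_k(x_j-c_{kj}).$$

Both are linear in $Z$, and

$$R_j^2(Z)=\ell_j(Z)+\sum_k\psi_{kj}(Z)^2/\pi_k(Z).\tag{1}$$

Thus $F(Z)=\mathrm{avg}\,(\ell_j(Z)-\lambda)_+$ satisfies $F\le G$ and $F(C)\ge G^*-2\varepsilon$.

For a vector of estimates $r\in\mathbb R^p$, define the convex error

$$\mathrm{err}_j(r,Z)=\big(|\ell_j(Z)-r_j|-\tfrac12|r_j-\lambda|\big)_+ .$$

We call $r$ *$L$-accurate* if $\mathrm{avg}\,\mathrm{err}_j(r,C)\le L$. The zero vector is 8-accurate.

**Lemma 2.** *Let $L\ge\varepsilon$ and $t=\tilde O(K/L^{3/2})$ be suitably large. From an $L$-accurate $r$ one can compute an assignment $Z$ with $G(Z)\ge G^*-3L$. One can also list $(K\log(2n)/\varepsilon)^{O(t)}$ vectors, one of which is $L/2$-accurate.*

Theorem 1 follows by branching over $L=8,4,2,\dots$ until $L\le2\varepsilon$, and taking the hard-thresholded centers of the best $Z$. The values of $t$ sum to $T=\tilde O(K/\varepsilon^{3/2})$. The total number of branches, including the initial guesses, is $(K\log(2n)/\varepsilon)^{O(T)}$. This is $2^{\tilde O(T)}n$, because $(\log2n)^m\le m!\cdot2n$ for every $m$.

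#### A.4 Proof of Lemma 2

**The linear program.** Let $Z$ maximize

$$\Lambda(Z)=\mathrm{avg}\,1\{r_j>\lambda\}(\ell_j(Z)-\lambda)$$

subject to $\mathrm{avg}\,\mathrm{err}_j(r,Z)\le L$ and $\pi_k(Z)\le\hat\pi_k$. The partition $C$ is feasible.

If $\ell_j(C)$ and $r_j$ lie on different sides of $\lambda$, then $|\ell_j(C)-\lambda|\le\mathrm{err}_j(r,C)$. Hence $\Lambda(C)\ge F(C)-L\ge G^*-3L$. Since $G\ge F\ge\Lambda$, we get $G(Z)\ge G^*-3L$. The midpoint $q=(C+Z)/2$ is also feasible, and $F(q)\ge\Lambda(q)\ge G^*-3L$.

**The disagreement graph.** Split observation $i$ into pieces with weights proportional to $Z_{ik'}$. Each piece then has one label under $C$ and one under $Z$. For $e=\{k,k'\}$ with $k\ne k'$, let $T_e$ be the group of pieces with these two labels, and let $W_e$ be its mass. The nonempty groups form a graph as in Lemma 1, with $\bar\pi_k=2\hat\pi_k$. Every column of $c$ satisfies $\sum_k\bar\pi_kc_{kj}^2\le4$.

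At vertex $k$, sort the edges $e=\{k,k'\}$ by the ratio $W_e/\bar\pi_{k'}$. Form dyadic classes $(\rho,2\rho]$ down to $\varepsilon$, and one last class with ratios at most $\varepsilon$. Call these classes *stars*. Each vertex has $O(\log(1/\varepsilon))$ stars, and each edge lies in one star at each endpoint.

Draw an independent random sign for every star and every edge. For $e=\{k,k'\}$ with $k<k'$, put

$$\sigma_{k,e}=-\sigma_{k',e}=\tfrac13\big(\text{sign of its star at }k-\text{sign of its star at }k'+\text{sign of }e\big).$$

Let $q_\sigma$ assign a fraction $(1+\sigma_{k,e})/2$ of each piece in $T_e$ to $k$, and agree with $q$ elsewhere. Then $\mathbb Eq_\sigma=q$ and $\pi_k(q_\sigma)\le\bar\pi_k$.

By (1), $R_j^2(q_\sigma)=\ell_j(q)+f_j+s_j$, where $f_j$ is linear in the signs and $s_j=\sum_k\psi_{kj}(q_\sigma)^2/\pi_k(q_\sigma)\ge0$. The gaps

$$g_j=\mathbb E(R_j^2(q_\sigma)-\lambda)_+-(\ell_j(q)-\lambda)_+$$

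are nonnegative by Jensen's inequality. Since $G(q_\sigma)\le G^*$, they satisfy $\mathrm{avg}\,g_j\le3L$. Also

$$\max\{\tfrac12\mathbb E|f_j|,\ \mathbb Es_j\}\le\mathbb E(f_j+s_j)_+\le g_j+2|\ell_j(q)-\lambda| .$$

Put $\delta_j=|\ell_j(C)-\lambda|$. The definition of $\mathrm{err}$ gives

$$|\ell_j(q)-\lambda|\le3\delta_j+3\,\mathrm{err}_j(r,C)+\mathrm{err}_j(r,q).$$

Define

$$\zeta_j=L+g_j+6\,\mathrm{err}_j(r,C)+2\,\mathrm{err}_j(r,q),\qquad y_j=\delta_j+\zeta_j .$$

We conclude that

$$\mathbb E|f_j|+\mathbb Es_j=O(y_j),\qquad y_j\ge L,\qquad\mathrm{avg}\,\zeta_j\le12L.\tag{2}$$

**The margin bound.** Let $u_j$ be the quantity $u$ of Lemma 1 for the column $c_{\cdot,j}$. We claim that

$$u_j=O\big(\log(1/\varepsilon)\sqrt{y_j}\big).\tag{3}$$

Always $D_k\le16$, so we may assume $y_j\le1$. Drop the index $j$, and let $a_e$ be the mean of the variable on $T_e$. Fix a star at $k$. With all sums taken over its edges $e=\{k,k'\}$, put

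$$D=\sum W_e(c_k-c_{k'})^2,\qquad\Phi=\sum W_e\big[(a_e-c_{k'})^2-(a_e-c_k)^2\big],$$

$$\Psi=\sum W_e(a_e-c_k),\qquad I=\sum W_e^2(a_e-c_{k'})^2/\bar\pi_{k'} .$$

The sign of the star has coefficient $\Phi/6$ in $f$ and $\Psi/6$ in $\psi_k(q_\sigma)$. The sign of $e$ has coefficient $\pm W_e(a_e-c_{k'})/6$ in $\psi_{k'}(q_\sigma)$. Therefore $\mathbb E|f|\ge|\Phi|/6$ and $36\,\mathbb Es\ge\Psi^2/\bar\pi_k+I$. By (2),

$$\gamma:=|\Phi|+|\Psi|/\sqrt{\bar\pi_k}+\sqrt I=O(\sqrt y).$$

Expanding the squares in $\Phi$ in two ways gives

$$\sum W_ec_k^2=\sum W_ec_{k'}^2+\Phi-2c_k\Psi+2\sum W_ec_{k'}(a_e-c_{k'}),\tag{4}$$

$$D=-\Phi+2\sum W_e(a_e-c_{k'})(c_k-c_{k'}).\tag{5}$$

Suppose that all ratios in the star are at most $2\rho$. Then $\sum W_ec_{k'}^2\le8\rho$. By Cauchy–Schwarz, the other terms on the right of (4) are $O(\gamma)$. Hence $D=O(\rho+\gamma)$. For the last class this is $O(\varepsilon+\gamma)$.

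For a dyadic class with $\rho\le\gamma$ we get $D=O(\gamma)$ at once. If $\rho>\gamma$, then $D=O(\rho)$, and (5) gives $D\le|\Phi|+2\sqrt{ID/\rho}=O(\gamma)$. Summing over the stars at $k$ proves (3).

**The new estimates.** Take $\omega_e$ from Lemma 1 and let $\Omega=\sum_eW_e\omega_e=\tilde O(K)$. We have $\ell_j(C)-\ell_j(Z)=\sum_im_i\xi_{ij}$, where the sum runs over the pieces in the groups $T_e$ and $m_i$ is the mass of piece $i$. For a piece with label $k$ under $C$ and $k'$ under $Z$,

$$\xi_{ij}=(c_{kj}-c_{k'j})(2x_{ij}-c_{kj}-c_{k'j}).$$

Since $|\xi_{ij}|\le4n$, ignoring the groups with $W_e\le\varepsilon/(100nK^2)$ causes a bias of at most $\varepsilon/50$. For every other group, let $\chi_e$ be the power of two in $[\Omega/\omega_e,2\Omega/\omega_e)$. These powers lie in a known range of $O(\log(nK/\varepsilon))$ values.

Make $t$ independent draws. Each selects piece $i\in T_e$ with probability $m_i/\chi_e$, and nothing with the remaining probability. Put

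$$r'_j=\ell_j(Z)+\frac1t\sum_{\text{draws}}\chi_e\xi_{ij}.$$

We have $\sum_im_i(2x_{ij}-c_{kj}-c_{k'j})^2\le24$. By Lemma 1, the variance of $r'_j$ is therefore at most $48\Omega u_j/t$. By (3), a suitable $t=\tilde O(K/L^{3/2})$ makes $V_j=|r'_j-\ell_j(C)|$ satisfy $\mathbb EV_j^2\le L^{3/2}\sqrt{y_j}/432$.

Now use $|r'_j-\lambda|\ge\delta_j-V_j$, and $(a-b)_+\le a^2/(4b)$ with $b=\delta_j+\zeta_j/48\ge y_j/48$. This gives

$$2\,\mathrm{err}_j(r',C)\le(3V_j-\delta_j)_+\le\frac{\zeta_j}{48}+\frac{108V_j^2}{y_j}.$$

By (2), $\mathbb E\,\mathrm{avg}\,\mathrm{err}_j(r',C)\le L/4$. So some outcome of the draws is $L/2$-accurate. Each draw is described by one of the $n'$ observations, two labels and a power of two, so all outcomes can be listed. ∎

### B Proof of Proposition 1

Bhattacharya et al. (2018) compute a list of $2^{\tilde O(K/\varepsilon)}$ center matrices in time $2^{\tilde O(K/\varepsilon)}np$, with the following property. For any fixed partition $C$, with constant probability some member $c$ has cost at most $(1+\varepsilon)\mathrm{WCSS}(C)$ under the assignment $C$. Equivalently, $\sum_k\pi_k\|c_k-\mu^*_k\|^2\le\varepsilon\,\mathrm{WCSS}(C)$.

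Apply this to an optimal solution $(C,\mu)$. Guess $\hat\pi_k\in[\pi_k,(1+\varepsilon)\pi_k]$, for which there are $O(\varepsilon^{-1}\log2n)^K\le2^{\tilde O(K)}n$ choices. Write $\|\nu\|_{\hat\pi}^2=\sum_k\hat\pi_k\|\nu_k\|^2$, omitting empty clusters, whose centers are set to zero.

Let $\hat\mu$ minimize the convex function $\|\nu-c\|_{\hat\pi}^2+\lambda\mathcal P(\nu)$, and put $h(\nu)=\|\nu-\mu^*\|_{\hat\pi}^2+\lambda\mathcal P(\nu)$. Strong convexity gives

$$h(\hat\mu)-h(\mu)\le2\langle\hat\mu-\mu,c-\mu^*\rangle_{\hat\pi}-\|\hat\mu-\mu\|_{\hat\pi}^2\le\|c-\mu^*\|_{\hat\pi}^2\le2\varepsilon\,\mathrm{WCSS}(C).$$

Hence $\mathrm{obj}_\lambda(\hat\mu)\le\mathrm{WCSS}(C)+h(\hat\mu)\le(1+3\varepsilon)\mathrm{opt}(\lambda)$. Rescaling $\varepsilon$ and repeating finishes the proof. ∎

### C Proofs of Theorems 2 and 5

We may assume that every clause has three distinct variables and that every variable occurs in the formula. Constants in $O(\cdot)$ depend only on $d$ and $\lambda$. We first choose a small constant $\alpha$, then a large constant $A$, and then let $\varepsilon$ be small.

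#### C.1 The construction

Choose $\beta$, the reciprocal of an integer, such that $\theta=\beta^2/\alpha\in[A\varepsilon,2A\varepsilon]$. Put

$$w=\frac{1-\lambda}{20},\qquad r=\lceil w\beta/\theta^2\rceil,\qquad\kappa=\frac{\theta r}{\beta},\qquad\omega=\frac{\kappa^2\beta}{r}\in[w,2w],\qquad J=\lfloor K/2\rfloor .$$

Then $r$ is of order $\varepsilon^{-3/2}$. For small $\varepsilon$ we have $\theta\le\beta$, $\kappa\le r$ and $1/r\le\beta^2$.

The input is a system of $Q$ constraints on at most $Jr$ unknowns with values in $\{1,\dots,N\}$. Each constraint lists the allowed triples of values for three distinct unknowns. In a *yes-instance* all constraints can be satisfied. In a *no-instance* at most $(1-\delta)Q$ can.

**Observations.** There are $J$ blocks of equal size, and we measure masses and inner products in units of one block. Each block has two *cores* of mass $(1-\beta)/2$ and $r$ *groups* of mass $\beta/r$. Each unknown $v$ has its own group. If $K$ is odd, there is one extra core of mass $1/2$.

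Let $a_l$ equal $+1$ and $-1$ on the two cores of block $l$, and 0 elsewhere. The number of observations in a group is the power of two in $(N,2N]$. For each value $\sigma$, let $h_{v,\sigma}$ be a different nonconstant Hadamard vector on group $v$, extended by zero.

**Variables.** Let $g=\min(3,J)$. For each constraint, let $B$ consist of the blocks of its three groups, completed to $g$ blocks by cyclic successors. For each allowed triple $(\sigma_v)$, include the standardized version of $a+y$, where

$$a=\sum_{l\in B}a_l,\qquad y=\kappa\sum_vh_{v,\sigma_v},\qquad\|a+y\|^2=V:=g(1-\beta)+3\omega .$$

Note that $\|y\|_1=3\theta$. We first work with the penalty

$$\lambda_0=\big(g(1-\beta)^2+5.6\theta\big)/V,$$

which satisfies $w/2\le1-\lambda_0\le7w$.

**Yes-instances.** Take a satisfying assignment, and use any value for an unused group. Split each block into two clusters, sending the observations with $h_{v,\sigma_v}=\pm1$ to the core with $a_l=\pm1$. An extra core forms its own cluster. A variable that matches the assignment then has $VR^2\ge g(1-\beta)^2+6(1-\beta)\theta$. The total gain of these variables is at least

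$$Q\big(0.4\theta-O(\beta^2)\big)/V.\tag{6}$$

**Arbitrary partitions.** It suffices to consider partitions that do not split a core. Write $P=P_C$. Call block $l$ *separated* if its cores lie in two different clusters $C_l^\pm$ that contain no other core.

For a separated block, let $s_l$ be the mass of its observations outside $C_l^+\cup C_l^-$, and let $s_v$ be the part of this mass in group $v$. Define $u=\pm1$ on the block's observations in $C_l^\pm$, and $u=0$ on its other observations. Let $\rho_v(\sigma)$ be the mean of $u\,h_{v,\sigma}$ over group $v$.

If all blocks in $B$ are separated, then

$$\|Pa\|^2+2\langle Pa,y\rangle\le g(1-\beta)^2+2\theta\sum_v\rho_v(\sigma_v)+\sum_{l\in B}s_l+2\kappa\sum_vs_v+O(\beta^2).\tag{7}$$

To see this, write the left side as

$$\sum_{l\in B}\sum_\pm\nu_l^\pm\Big[\frac{1-\beta}2\pm2\langle1_{C_l^\pm},y\rangle\Big],$$

where $\nu_l^\pm$ is the share of the core in $C_l^\pm$. The brackets are positive. We have $\nu_l^\pm\le1-2t_l^\pm+O(\beta^2)$, where $t_l^\pm$ is the mass of block $l$'s groups in $C_l^\pm$. Substituting and using $t_l^++t_l^-=\beta-s_l$ gives (7).

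By Bessel's inequality, $\sum_\sigma\rho_v(\sigma)^2\le1$. So each unknown has at most one value with $\rho_v(\sigma)>3/4$, and these values define a partial assignment. A variable with $\sum_v\rho_v(\sigma_v)>2.75$ must match this assignment. For every other variable, $2\theta\sum_v\rho_v(\sigma_v)\le5.5\theta$, which is below $5.6\theta$ by much more than $\beta^2=\alpha\theta$.

Consider a no-instance and the variables whose blocks are all separated. Apart from the terms $s_l$, $s_v$ and $\|Py\|^2$, their total gain is therefore at most

$$(1-\delta)Q\big(0.4\theta+O(\beta^2)\big)/V.\tag{8}$$

#### C.2 Theorem 5 at the penalty $\lambda_0$

Here $K=2$, so there is one block. Divide the $M$ Boolean variables into $r$ parts of nearly equal size. Each part is an unknown with $N=2^{\lceil M/r\rceil}$ values. Each clause is a constraint on three parts that contain its variables.

If the block is not separated, then $Pa=0$ and every $R^2$ is at most $3\omega/V<\lambda_0$. If it is separated, then $s_l=0$ and $\|Py\|^2=O(\theta^2)$ for every variable, which is absorbed in the $O(\beta^2)$ of (7).

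So (8) bounds the optimal gain of a no-instance. For small $\alpha$, (6) exceeds (8) by at least $\delta\theta Q/20$. Raising the penalty by $\varepsilon/\lambda$ lowers (6) by at most $Q\varepsilon/\lambda$, which is less than half of this gap for large $A$.

#### C.3 Theorem 2 at the penalty $\lambda_0$

Take $N=2$, and choose whichever of $K$ and $\varepsilon$ is free so that $Jr$ is at least $M$ and of order $M$. Use enough disjoint copies of the formula to occupy half of the groups. Then $Q\ge Jr/6$. Each group is involved in $O(1)$ variables and each block in $O(r)$.

For each block, add $r$ copies of $a_l$. If $K\ge3$, also add $A'r$ copies of the block's indicator, where $A'$ is a large constant depending only on $d$ and $\lambda$. Then $p=O(Jr)$. In the partition built for yes-instances, the added variables have $R^2=1-\beta$ and $R^2=1$ respectively. Let $G_0$ be their total gain there.

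Now take a no-instance and any partition. Call a block *bad* if it is not separated or its indicator has $R^2<\lambda_0$. Call it *good* otherwise. Let $b$ be the number of bad blocks, and let $s$ be the sum of $s_l$ over the good blocks. We compare the gain with $G_0$ plus (8).

* **Quadratic terms.** By Bessel's inequality, the terms $\|Py\|^2$ sum to $O(K)=O(Jr\beta^2)$.
* **Gains from bad blocks.** We always have $\|Pa\|^2+2\langle Pa,y\rangle\le g(1-\beta)+6\theta$. So the variables involving bad blocks gain at most $O(r\beta b)$ more.
* **Losses from bad blocks.** If block $l$ is not separated, then $a_l$ has $R^2\le3/4$. So each bad block loses at least $rw/3$, through either $a_l$ or its indicator.
* **Gains from good blocks.** By (7), and the same computation for $a_l$ alone, the extra gain is $O(rs+Jr\beta^2)$.
* **Losses from good blocks.** For an indicator, $1-R^2$ is at least half of the block's mass in clusters where it has no majority. Outside $C_l^\pm$, a good block can only have a majority in a cluster without a core. There are at most $2b$ such clusters, and each holds mass at most $\beta$ of its majority block. So the indicators of good blocks lose at least $A'r(s/2-\beta b)$. If $K=2$, then $s=0$ and this item is not needed.

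For large $A'$ and small $\beta$, the losses absorb all terms in $s$ and $b$. The optimal gain of a no-instance is thus at most $G_0$ plus (8) plus $O(Jr\beta^2)$. That of a yes-instance is at least $G_0$ plus (6). For small $\alpha$, the two differ by a constant multiple of $\theta p$. This is at least $2\varepsilon p/\lambda$ for large $A$.

#### C.4 Passing from $\lambda_0$ to $\lambda$

Let $\eta=\lambda/\lambda_0\in[\lambda,1]$ and $R=\lceil Kp/\theta^4\rceil$. Replicate every observation $H$ times, where $H$ is the power of two in $(pR,2pR]$. This does not change any optimal gain.

Replace each standardized variable $x$ by $R$ variables $\sqrt\eta\,x+\sqrt{1-\eta}\,\xi$. The vectors $\xi$ are distinct nonconstant Hadamard vectors in the replication index. In the usual normalization they are orthonormal, centered and orthogonal to every $x$.

The new $R^2$ differs from $\eta\|Px\|^2$ by at most $3\|P\xi\|$. These errors sum to at most $3\sqrt{KpR}\le3R\theta^2$. So for every $\lambda'$, the new optimal gain at the penalty $\eta\lambda'$ is within $3R\theta^2$ of $R\eta$ times the old optimal gain at $\lambda'$. This error is negligible compared with the gaps found above. Rounding the entries to polynomially many bits is harmless as well.

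An algorithm with the guarantee of Theorem 2 or 5 therefore distinguishes yes-instances from no-instances, by the gain of its output. For Theorem 2, the data have size $\mathrm{poly}(M)$ and $K/\varepsilon^{3/2}$ is of order $M$. For Theorem 5, $np=2^{O(M/r)}$ for large $M$, and $r$ is of order $\varepsilon^{-3/2}$. In both cases a small enough $c$ contradicts Gap-ETH. ∎

### D Proofs of Proposition 2, Theorem 3 and Corollary 1

**Proof of Proposition 2.** For an ordered pair $e=(k,k')$ with $k\ne k'$, let $T_e$ be the set of observations with $C=k$ and $C'=k'$. Let $m_e$ be its mass and $a_e$ its mean, and put $d_e=\|c_k-c_{k'}\|$.

The quantity $\ell_e=\|a_e-c_{k'}\|^2-\|a_e-c_k\|^2$ is the mean extra cost of $C'$ on $T_e$. Hence $\ell_e\ge0$ and $\sum_em_e\ell_e\le\delta$. Call $e$ *cheap* if $\ell_e\le d_e^2/8$. The pairs that are not cheap contribute at most $8\delta$ to $\sum_em_ed_e^2$. For a cheap pair, both squared distances in $\ell_e$ are at least $d_e^2/8$.

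Toss a fair coin for each $e$ to send all of $T_e$ to $k$ or to $k'$, and call the result $C''$. Its cost with the centers $c$ is at most $W^*+\delta$. So recomputing the centers saves at most $\delta$.

The saving is at least $\sum_k\|v_k\|^2/\bar\pi_k$, where $v_k=E[(x-c_k)1\{C''=k\}]$ and $\bar\pi_k=\pi_k(C)+\pi_k(C')$. The variance of $v_k$ is $\frac14\sum_{e\ni k}m_e^2\|a_e-c_k\|^2$. With $h_e=\min(\bar\pi_k,\bar\pi_{k'})$, taking expectations gives

$$\sum_{e\text{ cheap}}m_e^2d_e^2/h_e\le32\delta .$$

Both assignments have cost at most 2, so $E\|c_C\|^2$ and $E\|c_{C'}\|^2$ are at most 6. Hence $\sum_eh_ed_e^2\le4K\sum_k\bar\pi_k\|c_k\|^2\le48K$. By Cauchy–Schwarz, the cheap pairs contribute at most $40\sqrt{K\delta}$ to $\sum_em_ed_e^2$. ∎

**Proof of Theorem 3.** It suffices to reach an error $O(\varepsilon)$ for $\varepsilon\le1/100$. Normalize $\sum_jw_j=1$ and set the weights below $\varepsilon/p$ to zero, which costs at most $\varepsilon$. Use the inner product $\sum_jw_ju_jv_j$ on the variables of positive weight. Maximizing $B_w$ is then the same as minimizing the WCSS, whose optimum is $W^*\le1$.

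There are centers $c_k$, each a mean of $\lceil1/\varepsilon\rceil$ observations, whose nearest-center assignment $C$ has cost at most $W^*+\varepsilon$. Let $H$ be the orthogonal projection onto their span. With $e_j$ the coordinate vectors, the leverages $h_j=\|He_j\|^2/w_j$ sum to at most $K$.

Choose $q_j$ between $(w_j+h_j/K)/4$ and $(w_j+h_j/K)/2$ such that $q_j/w_j$ is a power of two. Make $t=\lceil\tau\rceil$ independent draws. Each selects variable $j$ with probability $q_j$, and nothing with the remaining probability. Put $\hat x_i=t^{-1}\sum_{\text{draws}}x_{ij}e_j/q_j$. Then

$$\mathbb E\,E\|H(\hat x-x)\|^2\le\frac1t\sum_j\frac{w_jh_j}{q_j}\le\frac{4K}{t}=:\eta^2 .$$

Fix an outcome that achieves this bound, and note that $\eta\le1/12$.

Let $o_k$ be $\|c_k\|^2$ rounded up to a multiple of $\varepsilon$, and define

$$C'(i)=\arg\max_k\{2\langle\hat x_i,c_k\rangle-o_k\}.$$

This rule is determined by $t$ variables, $t$ powers of two in $[1/4,p/\varepsilon]$, $K\lceil1/\varepsilon\rceil$ observations, and $K$ multiples of $\varepsilon$ in $[0,n+1]$. The list of all such rules has the stated size and does not depend on $w$.

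By the definition of $C'$,

$$\|x_i-c_{C'(i)}\|^2-\|x_i-c_{C(i)}\|^2\le2\big\langle H(x_i-\hat x_i),\,c_{C(i)}-c_{C'(i)}\big\rangle+\varepsilon .$$

Put $\delta=E\|x-c_{C'}\|^2-W^*$ and $D=E\|c_C-c_{C'}\|^2$. Averaging gives $\delta\le2\eta\sqrt D+2\varepsilon$. So either $\delta\le4\varepsilon$, or $\delta\le4\eta\sqrt D$.

In the second case, the triangle inequality gives $D\le4(1+\delta)$. This implies $\delta\le1$, and then $\delta\le12\eta=24\sqrt{K/t}$. Proposition 2 now applies and gives $\delta^2\le768\eta^2\sqrt{K\delta}$, so that $\delta\le212K/t^{2/3}$. Since $t\ge\tau$, one of these two bounds is $O(\varepsilon)$. ∎

**Proof of Corollary 1.** Let $\mu$ have active set $S$. Then

$$\mathrm{obj}_\lambda(\mu)\ge p-\max_C\sum_{j\in S}R_j^2(C)+\lambda|S| .$$

A member of the list that is $\varepsilon$-optimal for $S$ attains this bound up to $\varepsilon|S|$. So the member with the largest $G_\lambda$, with its hard-thresholded centers, does at least as well. ∎

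### E Proof of Theorem 4

**The data.** Let $\beta$ be the reciprocal of an integer, between $\frac1{20}$ and $\frac1{10}$ times $\min(\sqrt{K\varepsilon},1)$. Put

$$r=\lfloor\beta/(700\varepsilon^2)\rfloor,\qquad m=Kr,\qquad b=\beta/m,\qquad\pi_0=(1-\beta)/K .$$

Then $m$ is of order $\tau$, and $r\ge1/\varepsilon$ for small $\varepsilon$.

Take a directed multigraph on $\mathbb Z_K$ with $r$ edges leaving each vertex $k$. Their heads cycle through $k+1,\dots,k+K-1$. Each vertex has a core of observations of mass $\pi_0$. Each edge has a group of $N+1$ observations of mass $b$, where $N+1$ is a large power of two. The groups joining a given pair of vertices have total mass at most $\hat b=2b\lceil r/(K-1)\rceil\le\pi_0/4$.

Let $z_k$ be the indicator of core $k$ together with the groups of all edges incident to $k$. It has mean $\bar z=(1+\beta)/K$ and variance $v\in[0.45/K,1.1/K]$. Let $y_{e,1},\dots,y_{e,N}$ be the nonconstant Hadamard vectors on the group of $e$, scaled to norm 1.

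For each edge $e$ with tail $k$ and each $h\le N$, include the standardized variable

$$x_{e,h}=\big((z_k-\bar z)/\sqrt v+y_{e,h}\big)/\sqrt2 .$$

For $\sigma\in\{1,\dots,N\}^m$, let $S_\sigma$ consist of the $m$ variables $x_{e,\sigma_e}$. Put $\Gamma(C)=\sum_k\|P_Cz_k\|^2$. The mean of $R^2$ over $S_\sigma$ is

$$\frac{\Gamma(C)-K\bar z^2}{2Kv}+\frac1m\sum_e\frac{\langle P_Cz_{\mathrm{tail}(e)},y_{e,\sigma_e}\rangle}{\sqrt v}+\frac1{2m}\sum_e\|P_Cy_{e,\sigma_e}\|^2.\tag{9}$$

The last term is at most $K/(2m)\le\varepsilon/2$.

**The first term.** We claim that $\Gamma(C)\le1+\varepsilon/10$ for every $C$. Maximizing $\Gamma$ is a $K$-means problem for the vectors $z=(z_1,\dots,z_K)$, so we may assume that no core is split. A cluster with mass $\pi$ and mean vector $\nu$ contributes $\pi(\|\nu\|^2-1)$ to $\Gamma-1$.

Two observations have inner product at most 1, unless their groups join the same pair of vertices, in which case it is 2. So the contribution is at most $\hat b\pi'/\pi$, where $\pi'$ is the mass of the groups in the cluster. This is at most $\hat b$ for a cluster without a core, and at most $\hat b\pi'/\pi_0$ for a cluster with one core.

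Next, $\pi\|\nu\|^2$ is at most the largest eigenvalue of $Ezz^\top$. By row sums, this is at most $\pi_0+4\beta/K\le1.5\pi_0$. A cluster with $j\ge2$ cores therefore contributes at most $-(j-1)\pi_0/2\le-(j-1)\hat b$. These terms cancel the contributions of the clusters without a core. Thus

$$\Gamma(C)-1\le\frac{\hat b\beta}{\pi_0}\le\frac{2\beta^2}{0.9}\Big(\frac1{K-1}+\frac1r\Big)\le\frac\varepsilon{10}.$$

**The middle term.** Put $\theta=\sqrt{b/v}\ge25\varepsilon$ and $R_0=(1-K\bar z^2)/(2Kv)$. Each summand of the middle term of (9) is at most $\theta/2$, because $0\le P_Cz_k\le1$. It is also at most $\|P_Cy_{e,\sigma_e}\|$.

Say that $C$ *sees* $e$ if $\|P_Cy_{e,\sigma_e}\|>\varepsilon$. If $C$ sees at most half of the edges, then (9) is at most $R_0+\theta/4+2\varepsilon$.

Now give each core its own cluster. Send the observations of group $e$ to its tail where $y_{e,\sigma_e}>0$, and to its head otherwise. Then $P_Cz_k$ equals 1 on cluster $k$ and is at most $\hat b/\pi_0\le1/4$ on the other clusters. So $\Gamma\ge1$, and (9) is at least $R_0+3\theta/8$. Since $\theta/8>3\varepsilon$, a partition that is $\varepsilon$-optimal for $S_\sigma$ must see more than $m/2$ edges.

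**Conclusion.** A partition that is a function of $t$ variables is constant on all but at most $t$ groups, and it does not see an edge on whose group it is constant. So $t>m/2$, which proves part 1.

By Bessel's inequality, a partition has $\|P_Cy_{e,h}\|>\varepsilon$ for at most $K/\varepsilon^2$ pairs $(e,h)$. It is therefore $\varepsilon$-optimal for at most $(2K/\varepsilon^2)^mN^{m/2}$ of the $N^m$ subsets $S_\sigma$. Since $np=(N+1)Nm^2/\beta$, a list needs at least $(np)^{m/5}$ members once $N$ is large. This proves part 2. ∎
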